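\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=2.3cm,right=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Generalization of Augmented Physics-Informed Neural Networks:\\ A short proof by slowing down the input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the two generalization bounds of Hu, Jagtap, Karniadakis and Kawaguchi for the augmented physics-informed neural network (APINN), one for a fixed gate and one for a trainable gate. Their argument imports its hardest step, a complexity estimate for the gradient and Hessian of a deep network, from an earlier paper. We show that derivatives need no estimate of their own. If the input moves slowly enough along a line, then the value, velocity and acceleration of an $L$-layer network are computed by a network with the same weights and $(1+5/L)$-Lipschitz activations. One covering argument, which we give in full, therefore handles the network and its derivatives together. Both theorems then follow from the Leibniz rule. The only results used without proof are three textbook inequalities for Rademacher averages.
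\end{abstract}

\section{Introduction}
A physics-informed neural network (PINN) \cite{raissi} approximates the solution of a partial differential equation (PDE) by fitting the boundary data and the equation at finitely many points. The APINN of Hu et al.\ \cite{apinn} averages several such networks, with weights supplied by a gate. The main theoretical results of \cite{apinn}, Theorems 5.1 and 5.2 there, bound the difference between test and training loss by the spectral and $(2,1)$ norms of the trained weights. The rate in the sample size $n$ is $n^{-1/2}$ for a fixed gate and $n^{-1/4}$ for a trainable gate, and the width enters only through a logarithm.

The existing proof has three parts. The network itself is controlled by the covering bound of Bartlett, Foster and Telgarsky \cite{bft}. The differentiated network requires a second estimate \cite[Lemma 3.2]{xpinn}. This starts from closed formulas in which the gradient is a product of $2L-1$ matrices and the Hessian is a sum, over the layers, of products of three such chains. Finally, \cite{apinn} builds covers of product classes to handle the trainable gate.

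In this paper, we remove the second and third covering arguments. The second is replaced by a change of speed (Lemma \ref{lem:slow}), after which the differentiated network is an ordinary Lipschitz network. The third is replaced by the identity $4yz=(y+z)^2-(y-z)^2$. We obtain both theorems with the complexity terms, rates and confidence terms of \cite{apinn}, and with no hidden dependence on the number of sub-nets. As in \cite{apinn}, predictions are truncated. Section \ref{sec:reading} explains this convention and corrects one misprint in the original statement.

\section{Related Work}
The closest works are \cite{apinn} and its predecessor \cite{xpinn}, and we know of no other proof of the APINN bounds. The covering argument that we keep is that of \cite{bft}. It combines Maurey's sampling method \cite{pisier}, used for linear predictors in \cite{zhang}, with an induction on layers and Dudley's chaining \cite{dudley}. The union bound over integer norms and the treatment of a fixed gate as a bounded multiplier follow \cite{xpinn,apinn}. Writing a product as a difference of squares is a standard device.

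Propagating derivatives together with values is Taylor-mode automatic differentiation \cite{griewank}. It has been used to evaluate PINN residuals \cite{cao} and to study derivatives at random initialization \cite{singh}. Wei and Ma \cite{weima} cover networks augmented with Jacobian information in order to obtain data-dependent bounds. What we add is the choice of speed that makes every Taylor-mode activation almost nonexpansive.

Recent bounds address other settings. Andre-Sloan et al.\ \cite{sloan} treat depth-two networks for the Navier--Stokes equations. Hashimoto and Iwata \cite{hashimoto} treat residuals integrated against test functions. Shamir \cite{shamir} obtains a width-free bound under Frobenius and operator norm constraints, for networks that are not differentiated.

\section{Problem Definition and Background}
\subsection{Problem Definition}
Let $\Omega=(-1,1)^d$. The problem is $\mathcal{L}u=f$ in $\Omega$ and $u=g$ on $\partial\Omega$, where
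\[
\mathcal{L}u=\sum_{\alpha,\beta=1}^d a_{\alpha\beta}(x)\,\partial_\alpha\partial_\beta u+\sum_{\alpha=1}^d b_\alpha(x)\,\partial_\alpha u+c(x)\,u .
\]
\begin{assumption}\label{as:pde}
The coefficients of $\mathcal{L}$ are measurable and bounded in absolute value by $K\ge1$. The data $f,g$ are measurable and bounded in absolute value by $B\ge1$.
\end{assumption}
We do not need the symmetry and Lipschitz conditions that \cite{apinn} places on the coefficients. Vectors carry the Euclidean norm and multilinear maps the induced norm. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{2,1}$ is the sum of the norms of the rows. The letter $C$ denotes absolute constants.

\subsection{Networks and APINN}
A network is a map
\[
F(x)=\sigma_L\big(W_L\,\sigma_{L-1}(\cdots\sigma_1(W_1x)\cdots)\big)
\]
with fixed activations $\sigma_l$, in which each matrix has at most $w$ rows and $w$ columns. The regularity of the activations is left implicit in \cite{apinn}. We use the following.
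\begin{assumption}\label{as:act}
There is $\kappa\geq1$ such that each $\sigma_l$ is $C^2$, $\|D\sigma_l\|\le1$, $\|D^2\sigma_l\|\le\kappa$, and $D^2\sigma_l$ is $\kappa$-Lipschitz. Also, $\sigma_l(0)=0$ for $l<L$, as in \cite{bft}, and $\|\sigma_L(0)\|\le1$.
\end{assumption}
The identity and the coordinatewise $\tanh$ and $\sin$ qualify with $\kappa=2$. A final softmax qualifies with an absolute $\kappa$. Indeed, its derivatives tested on unit vectors are joint cumulants of random variables bounded by $1$, and the first derivative is a covariance.

An APINN with $m$ sub-nets is
\[
u_\theta=\sum_{j=1}^m G_j\,u_j,\qquad u_j=E_j\circ h .
\]
Each $u_j$ is a scalar $L$-layer network, and the first layers, which form $h$, are common to all $j$. The gate $G=(G_1,\dots,G_m)$ takes values in the probability simplex. It is either a $C^2$ map on $\overline\Omega$ fixed in advance, or a trainable $L$-layer network.

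\section{The Jet Network}
\subsection{Parameterization of the Jet Network}
The \emph{jet} of a curve $z(t)$ is the three-column matrix $(z(0),z'(0),z''(0))$. If $z$ has jet $Z=(p,q,r)$, then $Wz$ has jet $WZ$, and $\sigma_l\circ z$ has jet
\begin{equation}\label{eq:jet}
\Sigma_l(Z)=\big(\sigma_l(p),\ \ D\sigma_l(p)q,\ \ D\sigma_l(p)r+D^2\sigma_l(p)[q,q]\big).
\end{equation}
Feeding the line $t\mapsto x+t\tau v$ into $F$ therefore gives
\begin{equation}\label{eq:jetnet}
\big(F(x),\ \tau\partial_vF(x),\ \tau^2\partial_v^2F(x)\big)=\Sigma_L\big(W_L\cdots\Sigma_1(W_1(x,\tau v,0))\cdots\big).
\end{equation}
The right side is a network in which every weight matrix occurs once. Its activations need not be globally Lipschitz, but the speed $\tau$ is ours to choose.

\subsection{Choice of the Speed}
Given numbers $M(l)\ge1$, put
\[
P_l=M(1)\cdots M(l),\qquad P=P_L,\qquad \eta=\frac1{\kappa L},\qquad \tau=\frac{\eta}{P},\qquad \rho=1+\frac5L,
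\]
with $P_0=1$. Call a jet $(p,q,r)$ \emph{slow} if $\|q\|\le\eta$ and $\|r\|\le\eta$.

\begin{lemma}\label{lem:slow}
If $\|v\|\le1$ and $\|W_l\|_2\le M(l)$ for all $l$, then the argument of every $\Sigma_l$ in \eqref{eq:jetnet} is slow. On slow jets, every $\Sigma_l$ is $\rho$-Lipschitz in the Frobenius norm.
\end{lemma}
\begin{proof}
Let $(p_l,q_l,r_l)$ be the argument of $\Sigma_l$. Then $\|q_1\|\le\tau M(1)$, $r_1=0$, and by \eqref{eq:jet},
\[
\|q_{l+1}\|\le M(l+1)\|q_l\|,\qquad \|r_{l+1}\|\le M(l+1)\big(\|r_l\|+\kappa\|q_l\|^2\big).
\]
By induction, $\|q_l\|\le\tau P_l\le\eta$ and $\|r_l\|\le\kappa(l-1)(\tau P_l)^2\le\kappa L\eta^2=\eta$.

Now take slow jets $(p,q,r)$ and $(\bar p,\bar q,\bar r)$ at distance $\Delta$, and write $\sigma=\sigma_l$. The difference of their images is the matrix
\[
\big(\sigma(p)-\sigma(\bar p),\ \ D\sigma(p)(q-\bar q),\ \ D\sigma(p)(r-\bar r)\big),
\]
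which has norm at most $\Delta$, plus four corrections to its columns:
\[
(D\sigma(p)-D\sigma(\bar p))\bar q,\quad (D\sigma(p)-D\sigma(\bar p))\bar r,\quad D^2\sigma(p)[q+\bar q,q-\bar q],\quad (D^2\sigma(p)-D^2\sigma(\bar p))[\bar q,\bar q].
\]
Their norms add up to at most $\kappa(\eta+\eta+2\eta+\eta^2)\Delta\le5\Delta/L$.
\end{proof}

Since $\rho^L\le e^5$, all the jet activations together cost only an absolute constant.

\section{Theoretical Analysis}
\subsection{Preliminaries}
For each network, fix reference matrices $A_l$ in advance. Let $M(l),N(l)$ be positive integers such that
\begin{equation}\label{eq:norms}
\|W_l\|_2\le M(l),\qquad \|W_l-A_l\|_{2,1}\le M(l)N(l).
\end{equation}
Our bounds hold for all such integers simultaneously. In particular, they hold for the choice $M(l)=\lceil\|W_l\|_2\rceil$, $N(l)=\lceil\|W_l-A_l\|_{2,1}/\|W_l\|_2\rceil$ of \cite{apinn}, with a zero value read as $1$. Define
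\[
Q=\sum_{l=1}^LN(l)^{2/3},\qquad R_i=P^{i+1}Q^{3/2}\quad(i=0,1,2),
\]
so that $R_0\le R_1\le R_2$. We write $M_j,N_j,R_i(u_j)$ for these quantities on $u_j$, and $M_G,N_G,R_i(G)$ on a trainable gate. Set
\[
H_j=\prod_{l=1}^LM_j(l)(M_j(l)+1)N_j(l)(N_j(l)+1),\qquad
\delta(E)=\frac{\delta}{H_1\cdots H_m},\qquad \delta(G,E)=\frac{\delta(E)}{H_G}.
\]

The sample $S$ consists of $n_b$ independent uniform points of $\partial\Omega$ and $n_r$ independent uniform points of $\Omega$. Let $T$ be truncation to $[-B,B]$. The test losses are
\[
R_{D\cap\partial\Omega}(\theta)=\mathbb{E}_{\mathrm{Unif}(\partial\Omega)}|T(u_\theta)-g|^2,\qquad
R_{D\cap\Omega}(\theta)=\mathbb{E}_{\mathrm{Unif}(\Omega)}|T(\mathcal{L}u_\theta)-f|^2 .
\]
The training losses $R_{S\cap\partial\Omega}$ and $R_{S\cap\Omega}$ are the corresponding sample means. Truncation can only decrease them, so the theorems also hold with the untruncated training losses. In place of the $\tilde O$ notation of \cite{apinn}, we use the explicit factors
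\[
\varepsilon_n=\frac{\log(2n)\sqrt{\log(2w)}}{\sqrt n},\qquad C_b=CB^2\sqrt d,\qquad C_r=CB^2Kd^{5/2}(\kappa L)^2 .
\]

\subsection{APINN with a Fixed Gate}
Let $\|\partial^iG_j\|_\infty$ be the largest absolute value on $\overline\Omega$ of a partial derivative of $G_j$ of order $i$.
\begin{theorem}\label{thm:fixed}
Suppose Assumptions \ref{as:pde} and \ref{as:act} hold, the gate is fixed, and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta$ satisfies
\begin{align*}
R_{D\cap\partial\Omega}(\theta)&\le R_{S\cap\partial\Omega}(\theta)+C_b\Bigg(\varepsilon_{n_b}\sum_{j=1}^m\max_{\partial\Omega}|G_j|\,R_0(u_j)+\sqrt{\frac{\log(4/\delta(E))}{n_b}}\Bigg),\\
R_{D\cap\Omega}(\theta)&\le R_{S\cap\Omega}(\theta)+C_r\Bigg(\varepsilon_{n_r}\sum_{i=0}^2\sum_{j=1}^m\|\partial^iG_j\|_\infty R_{2-i}(u_j)+\sqrt{\frac{\log(4/\delta(E))}{n_r}}\Bigg).
\end{align*}
\end{theorem}
Intuition: The jet network has complexity of order $R_0$, like the original network. It outputs the $i$-th derivative multiplied by $\tau^i$. Undoing this factor costs $(\kappa LP)^i$, which accounts for the formula $R_i=P^iR_0$.

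\subsection{APINN with a Trainable Gate}
\begin{theorem}\label{thm:train}
Suppose Assumptions \ref{as:pde} and \ref{as:act} hold, the gate is trainable, and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta$ satisfies
\begin{align*}
R_{D\cap\partial\Omega}(\theta)&\le R_{S\cap\partial\Omega}(\theta)+C_b\Bigg(\sqrt{\varepsilon_{n_b}}\Big(R_0(G)+\sum_{j=1}^mR_0(u_j)\Big)+\sqrt{\frac{\log(4/\delta(G,E))}{n_b}}\Bigg),\\
R_{D\cap\Omega}(\theta)&\le R_{S\cap\Omega}(\theta)+C_r\Bigg(\sqrt{\varepsilon_{n_r}}\sum_{i=0}^2\Big(R_i(G)+\sum_{j=1}^mR_{2-i}(u_j)\Big)+\sqrt{\frac{\log(4/\delta(G,E))}{n_r}}\Bigg).
\end{align*}
\end{theorem}
Intuition: The same calculation first gives the product of the gate and sub-net complexities at rate $n^{-1/2}$. Because the loss is bounded, we may take a square root, and this turns the product into a sum at rate $n^{-1/4}$.

\subsection{Comparison with the Original Statements}\label{sec:reading}
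Truncation is adopted for the whole of \cite{apinn} in its Appendix A.1, with $B=1$. We apply it to the quantity that enters each loss, namely $u_\theta$ or $\mathcal{L}u_\theta$. The proof also allows the individual factors to be truncated, as they are in the product argument of \cite{apinn}, but it does not require this.

The residual bound of \cite[Theorem 5.1]{apinn} is printed with the derivatives of the gate maximized over $\partial\Omega$. This is a misprint for $\overline\Omega$, since the residual is evaluated in the interior. Appendix \ref{app:ex} shows that the bound is false with the printed maximum, and that both theorems are false if the residual is not truncated.

\section{Summary}
In this paper, we have derived both APINN generalization bounds from a single complexity estimate. Compared with the argument of \cite{apinn,xpinn}:
\begin{itemize}
\item No closed formula for the gradient or Hessian is needed. The chain rule is applied to one layer at a time.
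\item The same cover serves for derivatives of order $0$, $1$ and $2$, for the sub-nets and for the gate.
\item The trainable gate needs no cover of a product class, and its factors need not be truncated.
\end{itemize}
We have not optimized the power of $d$ in $C_r$, which is suppressed in \cite{apinn}. For a single ungated network, \cite{xpinn} states $d^{3/2}$, with the same factor $L^2$.

\appendix
\section{Proof}
\subsection{Preliminary}
For a nonempty bounded $U\subset\R^n$, let $\Rad(U)=\frac1n\mathbb{E}\sup_{y\in U}\langle\epsilon,y\rangle$, where $\epsilon$ is uniform on $\{-1,1\}^n$. We identify a function class with its set of value vectors on the sample. Clearly $\Rad(U\pm V)\le\Rad(U)+\Rad(V)$. We use three facts \cite[Theorem 3.7, Lemma 5.7, Theorem 3.3]{mohri}.
\begin{itemize}
\item[(F1)] If $U$ is finite, then $n\Rad(U)\le\max_{y\in U}\|y\|\sqrt{2\log|U|}$.
\item[(F2)] Applying $\Lambda$-Lipschitz functions $\phi_1,\dots,\phi_n$ to the $n$ coordinates multiplies $\Rad$ by at most $\Lambda$.
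\item[(F3)] Let $\mathcal{H}$ be a class of functions with values in $[0,b]$. With probability at least $1-\delta$ over $n$ i.i.d.\ points, the mean of every member exceeds its sample mean by at most $2\Rad(\mathcal{H})+3b\sqrt{\log(2/\delta)/(2n)}$.
\end{itemize}
A $\xi$-\emph{net} of a set is a subset that comes within distance $\xi$ of each of its points.

\subsection{Complexity of a Network and Its Derivatives}
\begin{lemma}\label{lem:rad}
Fix positive integers $M(l),N(l)$. Let $\mathcal{F}$, assumed nonempty, consist of one fixed output coordinate of all networks satisfying \eqref{eq:norms}. For any $n$ points of $\overline\Omega$ and any multi-index $\mu$ of order $i\le2$,
\[
\sup_{F\in\mathcal{F}}\max_{\overline\Omega}|\partial^\mu F|\le C\sqrt d\,(\kappa L)^iR_i,\qquad
\Rad(\partial^\mu\mathcal{F})\le C\sqrt d\,(\kappa L)^iR_i\,\varepsilon_n .
\]
\end{lemma}
\begin{proof}
We have $\partial_\alpha\partial_\beta=\partial_{v_+}^2-\partial_{v_-}^2$ for $v_\pm=(e_\alpha\pm e_\beta)/2$. So it suffices to treat $\partial_v^i$ for a fixed $v$ with $\|v\|\le1$.

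Place the jets $(x,\tau v,0)$ of the $n$ points side by side in a $d\times3n$ matrix $X_0$, and let $\Sigma_l$ act on each jet separately. Let $\mathcal{W}_l$ be the set of matrices allowed by \eqref{eq:norms}, and put
\[
\mathcal{X}_0=\{X_0\},\qquad \mathcal{X}_l=\{\Sigma_l(WX):W\in\mathcal{W}_l,\ X\in\mathcal{X}_{l-1}\},\qquad \lambda_l=\rho^lP_l\sqrt{2nd}.
\]
By Lemma \ref{lem:slow}, $\Sigma_l$ is $\rho$-Lipschitz on the set consisting of $0$ and all these products $WX$. Hence $\|X\|_F\le\lambda_l$ on $\mathcal{X}_l$ for $l<L$, and $\|X\|_F\le\lambda_L+\sqrt n\le2\lambda_L$ on $\mathcal{X}_L$. By \eqref{eq:jetnet}, the set $U=\tau^i\partial_v^i\mathcal{F}\subset\R^n$ is a coordinate projection of $\mathcal{X}_L$. Taking $n=1$ and dividing by $\tau^i$ proves the first bound.

\emph{One layer.} Fix $X\in\mathcal{X}_{l-1}$, with rows $X_{b\cdot}$. For $W\in\mathcal{W}_l$ and $V=W-A_l$, Cauchy--Schwarz gives
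\[
VX=\sum_{a,b}V_{ab}\,e_aX_{b\cdot},\qquad \sum_{a,b}|V_{ab}|\,\|X_{b\cdot}\|\le\|V\|_{2,1}\|X\|_F\le t_l:=M(l)N(l)\lambda_{l-1}.
\]
Thus $VX$ is the mean of a random matrix whose values are $0$ or $\pm t_l\,e_aX_{b\cdot}/\|X_{b\cdot}\|$, with $X_{b\cdot}\neq0$. There are at most $3w^2$ such values, and they do not depend on $W$. An average of $k_l$ independent copies has mean squared error at most $t_l^2/k_l$. So $(3w^2)^{k_l}$ balls of radius $t_l/\sqrt{k_l}$ cover $\mathcal{W}_lX$. Choosing a point of $\mathcal{W}_lX$ in each ball that meets it gives a $2t_l/\sqrt{k_l}$-net.

\emph{All layers.} Start with $\xi_0=0$. Given a $\xi_{l-1}$-net of $\mathcal{X}_{l-1}$, form the preceding net for each of its elements and apply $\Sigma_l$. The result is a $\xi_l$-net of $\mathcal{X}_l$, where
\[
\xi_l=\rho\Big(M(l)\xi_{l-1}+\frac{2t_l}{\sqrt{k_l}}\Big),\qquad\text{that is,}\qquad \frac{\xi_l}{\lambda_l}=\frac{\xi_{l-1}}{\lambda_{l-1}}+\frac{2N(l)}{\sqrt{k_l}} .
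\]
For an integer $s\ge1$, take $k_l=\lceil4^sN(l)^{2/3}\rceil$ and put $\Xi=2\lambda_LQ$. Then $\mathcal{X}_L$, and hence $U$, has a $2^{-s}\Xi$-net whose log-cardinality is at most $2\cdot4^sQ\log(3w^2)$.

\emph{Chaining.} For $y\in U$, let $y_s$ be a nearest point of the $s$-th net, and let $y_0=0$. Then $\|y-y_s\|\le2^{-s}\Xi$ for all $s\ge0$. With $J=\lceil\log_2n\rceil$, write
\[
y=(y-y_J)+\sum_{s=1}^J(y_s-y_{s-1}).
\]
The $s$-th increment has norm at most $3\cdot2^{-s}\Xi$, and it ranges over a set of log-cardinality at most $4^{s+1}Q\log(3w^2)$. Cauchy--Schwarz for the first term and (F1) for the increments give
\[
n\Rad(U)\le\Xi+3J\,\Xi\sqrt{8Q\log(3w^2)} .
\]
Since $\Xi\le2e^5PQ\sqrt{2nd}$, we get $\Rad(U)\le C\sqrt d\,R_0\,\varepsilon_n$. Dividing by $\tau^i$ proves the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}
\begin{proof}
We begin with a reduction that applies to both kinds of gate. Let $\delta'$ be $\delta(E)$ for a fixed gate and $\delta(G,E)$ for a trainable one. Fix the integers $M(l),N(l)$ of every trainable network, and let $\mathcal{U}$ be the class of models satisfying \eqref{eq:norms}. We may let the networks vary independently, since forgetting that they share $h$ only enlarges $\mathcal{U}$.

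Let $(\mathcal{D},n)$ be $(\mathrm{Id},n_b)$ or $(\mathcal{L},n_r)$, and let $\mathrm{gap}(\theta)$ be the corresponding test loss minus training loss. The loss at $x$ lies in $[0,4B^2]$ and is a $4B$-Lipschitz function of $\mathcal{D}u_\theta(x)$. By (F2) and (F3), outside an event of probability $\delta'/2$, all models in $\mathcal{U}$ satisfy
\begin{equation}\label{eq:gap}
\mathrm{gap}(\theta)\le8B\Rad(\mathcal{D}\mathcal{U})+9B^2\sqrt{\log(4/\delta')/n}.
\end{equation}
Because $\sum_{k\ge1}\frac1{k(k+1)}=1$, the numbers $\delta'$ sum to $\delta$ over all choices of the integers. So with probability at least $1-\delta$, \eqref{eq:gap} holds for all choices and for both losses.

By the Leibniz rule, $\mathcal{L}(G_ju_j)$ is a sum of at most $4d^2+2d+1\le7d^2$ terms
\begin{equation}\label{eq:leibniz}
\gamma\cdot\partial^\mu G_j\cdot\partial^\nu u_j,\qquad |\mu|+|\nu|\le2,
\end{equation}
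where $\gamma$ is a coefficient of $\mathcal{L}$.

Now let the gate be fixed. If $|\mu|=i$, then $\gamma\,\partial^\mu G_j$ is a fixed multiplier bounded by $K\|\partial^iG_j\|_\infty$, and $R_{|\nu|}\le R_{2-i}$. Hence (F2) and Lemma \ref{lem:rad} give
\[
\Rad(\mathcal{L}\mathcal{U})\le CKd^{5/2}(\kappa L)^2\varepsilon_{n_r}\sum_{i=0}^2\sum_{j=1}^m\|\partial^iG_j\|_\infty R_{2-i}(u_j).
\]
On the boundary sample, the only terms are $G_ju_j$, so
\[
\Rad(\mathcal{U})\le C\sqrt d\,\varepsilon_{n_b}\sum_{j=1}^m\max_{\partial\Omega}|G_j|\,R_0(u_j).
\]
Substituting these into \eqref{eq:gap} proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:train}}
\begin{proof}
For $U\subset[-a,a]^n$ and $V\subset[-b,b]^n$, the set $UV$ of coordinatewise products satisfies
\begin{equation}\label{eq:prod}
\Rad(UV)\le2b\Rad(U)+2a\Rad(V).
\end{equation}
To see this, rescale to $a=b=1$, write $yz=(y+z)^2/4-(y-z)^2/4$, and apply (F2) to $t^2/4$, which is $1$-Lipschitz on $[-2,2]$.

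Apply \eqref{eq:prod} and both bounds of Lemma \ref{lem:rad} to $G_ju_j$, and to each term \eqref{eq:leibniz} after removing $\gamma$ by (F2). With $\Pi_k=R_k(G)\sum_jR_k(u_j)$, this gives
\[
\Rad(\mathcal{U})\le Cd\,\varepsilon_{n_b}\Pi_0,\qquad \Rad(\mathcal{L}\mathcal{U})\le CKd^3(\kappa L)^2\varepsilon_{n_r}\Pi_2 .
\]
We always have $\mathrm{gap}(\theta)\le4B^2$, and $\min(4B^2,t)\le2B\sqrt t$ for $t\geq0$. So the first term on the right of \eqref{eq:gap} may be replaced by $2B\sqrt{8B\Rad(\mathcal{D}\mathcal{U})}$. The theorem now follows from $2\sqrt{\Pi_k}\le R_k(G)+\sum_jR_k(u_j)$.
\end{proof}

Truncating a class increases neither its supremum norm nor, by (F2), its Rademacher complexity. Both proofs are therefore unchanged if the factors $\partial^\mu G_j$ and $\partial^\nu u_j$ are truncated as well.

\section{Examples for Section \ref{sec:reading}}\label{app:ex}
These examples are not used in the proofs. In both, $A_l=0$ and $n=n_r$.

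\emph{The residual must be truncated.} Take $d=m=1$, $G=1$, $\mathcal{L}u=u''$ and $f=g=0$. For a positive integer $\omega$, consider the two-layer network $u(x)=\sum_{k=1}^{n+1}c_k\sin(k\pi\omega x)$. Choose $c$ with $\sum_k|c_k|=1$ so that $u''$ vanishes at the $n$ residual points. Then $|u|\le1$ and both training losses are zero. The untruncated residual test loss is
\[
\tfrac12\sum_kc_k^2(k\pi\omega)^4\ge\frac{\omega^4}{2(n+1)}.
\]
For fixed $n$, both residual bounds are $O(\omega^3)$, so they fail for this loss as $\omega\to\infty$.

\emph{The gate must be measured in the interior.} Take $d=m=2$ and $\mathcal{L}u=u$. Let $G_2$ be smooth, $[0,1]$-valued and not identically zero, with compact support in $\Omega\cap\{x_2>1/2\}$. Put $G_1=1-G_2$, $f=G_2$, $g=0$ and $u_1=0$. Consider the ratios $x_1/x_2$ of the residual points in this support, and let $[a_k,b_k]$ be the components of their closed $n^{-2}$-neighborhood. Set
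\[
u_2(x)=\frac12\sum_k\Big(\tanh\big(n^3(x_1-a_kx_2)\big)-\tanh\big(n^3(x_1-b_kx_2)\big)\Big).
\]
On the support of $G_2$, we have $u_2=1+O(ne^{-n})$ at the sample points, and $u_2=O(ne^{-n})$ outside a set of measure $O(1/n)$. The residual gap therefore tends to $\mathbb{E}\,G_2^2>0$. However, the width and norms are polynomial in $n$, and $G_2$ vanishes near $\partial\Omega$. So the bound with maxima over $\partial\Omega$ tends to $0$.

\end{document}
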